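# A Short Proof of the Order of Finite Elements with Switch Detection along a Given Switching Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite Elements with Switch Detection (FESD) is a Runge-Kutta (RK) discretization of Filippov systems due to Nurkanović, Sperl, Albrecht and Diehl. Their main theorem says that FESD keeps the order $p$ that the RK method has for a fixed active set. We give a short, elementary proof of a corrected form of this theorem. The exact solution must have finitely many switches, each activating a new index, and satisfy a nonsingularity and a strict complementarity condition. Then every FESD solution with the same sequence of active sets has errors $O(h^p)$ in the switching times and at the grid points. The original statement lacks the condition on the active sets, and a planar example shows that it is false as printed. For nondegenerate exact solutions, which in particular meet one switching surface at a time, we verify the condition in two ways. First, FESD solutions satisfying it exist for a class of methods that contains Radau-IIA. Second, all FESD solutions with small steps satisfy it if the RK weights are nonnegative and the complementarity problems that select the active sets are uniquely solvable.

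**Keywords:** Filippov systems · switch detection · Runge-Kutta methods · order of convergence

## 1 Introduction

This paper concerns the accuracy of a numerical method for piecewise smooth Ordinary Differential Equations (ODE),

$$\dot x(t)=f_i(x(t))\quad\text{if } x(t)\in R_i\subset\mathbb R^{n_x},\quad i\in\mathcal J:=\{1,\dots,n_f\}.\tag{1}$$

Solutions may cross the boundaries of the regions $R_i$ or slide along them. An RK method loses its order when such a switch falls inside a step. The FESD method [7] makes the step sizes unknowns and uses complementarity conditions to put the switches on the grid. The theorem of [7, Section 4.3] states that this restores the order. Our aim is a simple proof of that result.

*Related work:* Mannshardt [5] showed that one-step methods can keep any order when a trajectory crosses a discontinuity. Lopez and Maset study event location by time transformations [3] and for Differential Algebraic Equations (DAE) of index one [4]. Stewart [8] developed an active-set method that also handles sliding modes, and proved its convergence. The variable step sizes of FESD go back to Baumrucker and Biegler [1].

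The proof in [7] is modeled on Stewart's. It rests on his correspondence between active sets and solutions of a Linear Complementarity Problem (LCP), on a perturbation lemma for strongly stable LCPs, and on a local uniqueness theorem for the FESD equations. Early and late numerical switches are estimated separately. The extension to Heaviside step functions in [6] follows the same proof, and takes the agreement of the active sets near a switch from an assumption.

We borrow three ideas from [7, 8]: induction over the switches, continuation of each smooth arc past its end, and the use of strict complementarity to obtain transversality. Bounding the error of an event time by transversality is classical.

*Contributions:* We prove the error estimates of [7] for every FESD solution that has the same active sets as the exact solution (Theorem 8). The theorem needs nonsingular modes, strictly complementary switches that activate a new index, and an RK method of order $p$ in each mode. It allows simultaneous switches and sliding modes of any codimension. The proof consists of three short lemmas and one inequality that treats early and late switches together. It uses none of the three auxiliary results listed above.

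In one respect we prove less than [7] states, and this is unavoidable. There, the agreement of the active sets is deduced rather than assumed. Example 1 satisfies all hypotheses of [7], yet every FESD solution ends at a distance greater than one from the exact solution.

We therefore also prove the agreement under additional conditions, for nondegenerate exact solutions (Definition 9). Theorem 10 constructs FESD solutions with the correct active sets for a class of methods containing Radau-IIA. For these, solvability of the FESD equations is no longer an assumption. Theorem 11 shows that all FESD solutions with small steps have the correct active sets if the relevant LCPs are uniquely solvable and the RK weights are nonnegative.

*Organization of the paper:* Section 2 describes the exact solution and Section 3 the method. Section 4 contains the convergence proof, the counterexample, and the two results on active sets. Section 5 gives a summary.

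*Notation:* The vector of ones is $e$. Vector inequalities hold componentwise, and $a\perp b$ means $a^\top b=0$. An index set as a subscript selects components of a vector or columns of a matrix. The transposed Jacobian of $g$ is $\nabla g$. Constants in $O(\cdot)$ may depend on the system, the exact solution and the RK method, but not on the grid or the FESD solution.

## 2 Piecewise smooth differential equations

This section states the assumptions on the exact solution and derives from them the signs of its switching functions.

### 2.1 Stewart's reformulation

As in [7, 8], let $R_i=\{y\mid g_i(y)<\min_{j\ne i}g_j(y)\}$. All $f_i$ and $g_i$ are smooth, and the $f_i$ are Lipschitz continuous. The constant control of [7, Section 3] is absorbed in the $f_i$. Put $F=[f_1,\dots,f_{n_f}]$ and

$$\mu(y)=\min_i g_i(y),\qquad \lambda(y)=g(y)-\mu(y)e,\qquad \mathcal I(y)=\{i\mid\lambda_i(y)=0\}.$$

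We call $\mathcal I(y)$ the active set at $y$. In Stewart's form, the Filippov convexification of (1) is

$$\dot x=F(x)\theta,\qquad e^\top\theta=1,\qquad 0\le\theta\perp\lambda(x).\tag{2}$$

We fix a *piecewise active solution* $x$ on $[0,T]$. That is, $x$ is absolutely continuous and satisfies (2) almost everywhere, and there are times $0=\tau_0<\dots<\tau_{K+1}=T$ such that $\mathcal I(x(t))$ equals a fixed set $\mathcal I_k$ on $(\tau_k,\tau_{k+1})$. We write $\mathcal I_k^0=\mathcal I(x(\tau_k))$. By continuity, $\mathcal I_k\subseteq\mathcal I_k^0\cap\mathcal I_{k+1}^0$.

### 2.2 Fixed active set

For $\mathcal I\subseteq\mathcal J$, let $\Sigma_{\mathcal I}$ be the set on which all $g_i$ with $i\in\mathcal I$ are equal. With the active set $\mathcal I$, system (2) becomes the DAE

$$\dot y=F_{\mathcal I}(y)\theta_{\mathcal I},\qquad e^\top\theta_{\mathcal I}=1,\qquad y\in\Sigma_{\mathcal I}.\tag{3}$$

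Put $M_{\mathcal I}=\nabla g_{\mathcal I}^\top F_{\mathcal I}$. Differentiating the constraint gives a square linear system for $\theta_{\mathcal I}$ and a scalar $\nu$:

$$M_{\mathcal I}(y)\theta_{\mathcal I}=\nu e,\qquad e^\top\theta_{\mathcal I}=1.\tag{4}$$

**Assumption 1.** *For $k=0,\dots,K$, system (4) with $\mathcal I=\mathcal I_k$ is nonsingular at $y=x(t)$ for all $t\in[\tau_k,\tau_{k+1}]$.*

Near this arc, (4) has a smooth solution $\theta^{\mathcal I}(y)$. For initial values in $\Sigma_{\mathcal I}$, the DAE (3) is then equivalent to the ODE

$$\dot y=f^{\mathcal I}(y):=F_{\mathcal I}(y)\theta^{\mathcal I}(y).$$

On $[\tau_k,\tau_{k+1}]$ the function $x$ solves this ODE, and $\theta^{\mathcal I}(x(t))\ge0$. Let $z_k$ be its continuation to $[\tau_k-\varepsilon,\tau_{k+1}+\varepsilon]$ as a solution of the same ODE. Here $\varepsilon>0$ is less than half of every $\tau_{k+1}-\tau_k$. We will decrease $\varepsilon$ finitely many times, always independently of the grid.

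### 2.3 Active-set changes

For $\mathcal L\subseteq\mathcal J$, let $\mathrm{LCP}(\mathcal L,y)$ denote Stewart's problem of finding $\theta,w,\nu$ with

$$w=M_{\mathcal L}(y)\theta-\nu e,\qquad e^\top\theta=1,\qquad 0\le\theta\perp w\ge0.\tag{5}$$

**Assumption 2.** *For $k=0,\dots,K$, every solution of $\mathrm{LCP}(\mathcal I_k^0,x(\tau_k))$ satisfies $\theta+w>0$. For $k<K$ we have $\mathcal I_k\subsetneq\mathcal I_{k+1}^0$.*

Given $k$, fix some $j\in\mathcal I_k$. For $i\notin\mathcal I_k$ define the switching functions

$$\psi_i=g_i-g_j,\qquad \varphi_i(t)=\psi_i(z_k(t)).$$

We suppress their dependence on $k$. If $\mathcal I_k\subseteq\mathcal I(y)$, then $\psi_i(y)=\lambda_i(y)\ge0$. In particular, $\varphi_i>0$ on $(\tau_k,\tau_{k+1})$.

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $\varphi_i(\tau_k)=0$, then $\dot\varphi_i(\tau_k)>0$.*

*(ii) If $k<K$, then $\dot\varphi_i(\tau_{k+1})<0$ for some $i\in\mathcal I_{k+1}^0\setminus\mathcal I_k$.*

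*Proof.* Let $t=\tau_k$ in (i) and $t=\tau_{k+1}$ in (ii). Put $y=x(t)$ and $\mathcal L=\mathcal I(y)$. Take the solution $(\theta,\nu)$ of (4) for $\mathcal I_k$, extend $\theta$ by zeros to $\mathcal L$, and set $w=M_{\mathcal L}(y)\theta-\nu e$. Then $w_i=0$ on $\mathcal I_k$ and $w_i=\dot\varphi_i(t)$ on $\mathcal L\setminus\mathcal I_k$. If $w\ge0$, this is a solution of (5), and Assumption 2 forces $w_i>0$ on $\mathcal L\setminus\mathcal I_k$.

Since the $\varphi_i$ are positive on $(\tau_k,\tau_{k+1})$, we have $w\ge0$ at $\tau_k$, which proves (i). At $\tau_{k+1}$ we have $w\le0$. The case $w=0$ is excluded because $\mathcal L\setminus\mathcal I_k$ is nonempty. This proves (ii). ∎

For each $k<K$ we choose one index as in (ii) and call its switching functions $\psi_*$ and $\varphi_*$. After decreasing $\varepsilon$, there is a $\gamma>0$ with

$$\varphi_*(\tau_{k+1})=0,\qquad \dot\varphi_*(t)\le-\gamma\quad\text{for } |t-\tau_{k+1}|\le\varepsilon.\tag{6}$$

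## 3 Finite Elements with Switch Detection

We recall the method of [7, Section 3]. Its Lagrange multipliers are determined by the state, so we replace them by the function $\lambda(\cdot)$.

### 3.1 The FESD discretization

Take an $n_{\mathrm s}$-stage RK method with matrix $A=(a_{ml})$, weights $b_m$ of sum one, and nodes $c_m=\sum_l a_{ml}$. The finite elements $[t_n,t_{n+1}]$, $n=0,\dots,N_{\mathrm{FE}}-1$, have unknown lengths $h_n\ge0$. Let $t_0=0$ and $x_0=x(0)$. The set

$$P_n=\{x_n,X_{n,1},\dots,X_{n,n_{\mathrm s}},x_{n+1}\}$$

collects the boundary and stage values of element $n$. The FESD equations are

$$X_{n,m}=x_n+h_n\sum_l a_{ml}v_{n,l},\qquad x_{n+1}=x_n+h_n\sum_m b_mv_{n,m},\tag{7a}$$

$$v_{n,m}=F(X_{n,m})\theta_{n,m},\qquad e^\top\theta_{n,m}=1,\qquad\theta_{n,m}\ge0,\tag{7b}$$

$$\theta_{n,m}\perp\lambda(Y)\quad\text{for all } m \text{ and all } Y\in P_n,\tag{7c}$$

$$(h_n-h_{n-1})\eta_n=0\quad(n\ge1),\qquad \sum_n h_n=T.\tag{7d}$$

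Condition (7c) contains the *cross complementarities*. In [7] the right boundary value is identified with the last stage when $c_{n_{\mathrm s}}=1$, and is otherwise added as a separate point. We always include $x_{n+1}$.

The first condition in (7d) is the *step equilibration*. With $\sigma_n^\lambda=\sum_{Y\in P_n}\lambda(Y)$ and $\sigma_n^\theta=\sum_m\theta_{n,m}$, its indicator is

$$\eta_n=\prod_{i\in\mathcal J}\big(\sigma^\lambda_{n-1,i}\,\sigma^\lambda_{n,i}+\sigma^\theta_{n-1,i}\,\sigma^\theta_{n,i}\big).\tag{8}$$

Let $h=\max_n h_n$. Elements of length zero do not change the state, and we ignore them. The approximation $\hat x_h$ is any interpolant of the $x_n$ with $\hat x_h(t)=x_n+O(h_n)$ on $[t_n,t_{n+1}]$, for instance the piecewise linear one or the collocation polynomial.

### 3.2 Active sets of a FESD solution

**Definition 4.** Element $n$ is *in mode $\mathcal I$* if all $\theta_{n,m}$ vanish outside $\mathcal I$ and $\mathcal I\subseteq\mathcal I(Y)$ for all $Y\in P_n$. A solution of (7) *has the active sets of $x$* if there are grid points $0=\hat\tau_0<\dots<\hat\tau_{K+1}=T$ such that, for $k=0,\dots,K$, we have $\mathcal I(\hat x_h(\hat\tau_k))=\mathcal I_k^0$ and the elements in $[\hat\tau_k,\hat\tau_{k+1}]$ are in mode $\mathcal I_k$.

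An element in mode $\mathcal I$ is an RK step for the DAE (3).

## 4 Convergence theory

We first study FESD in a single mode and deduce the convergence theorem. We then show that its hypothesis on the active sets cannot be dropped, and give conditions under which it holds.

### 4.1 Main assumptions

**Assumption 5 (Runge-Kutta method).** *There is a $p\ge1$ such that, for each $k$, RK steps for (3) with $\mathcal I=\mathcal I_k$ and $\theta_{n,m}\ge0$ have a global error $O(h^p)$ in the state. This holds at grid points up to $\tau_{k+1}+\varepsilon$, uniformly for initial times near $\tau_k$ and initial values in $\Sigma_{\mathcal I_k}$ near $x(\tau_k)$.*

Suppose that such steps start at time $\hat\tau_k$, and put

$$d_k=|\hat\tau_k-\tau_k|+\|\hat x_h(\hat\tau_k)-x(\tau_k)\|.$$

Solutions of a smooth ODE are Lipschitz in their initial data. Hence, for small $h$ and $d_k$,

$$x_n=z_k(t_n)+O(h^p+d_k)\qquad\text{as long as } t_n\le\tau_{k+1}+\varepsilon.\tag{9}$$

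Assumptions 1, 2 and 5 are in force from now on. They compare with the hypotheses of [7] as follows.

- Assumption 1 follows from [7, Assumption 3] by a Schur complement. We read that assumption on closed intervals, since the proof in [7] also continues each arc past its end.
- Assumption 2 follows from [7, Assumption 8] and the inclusion $\mathcal I_k\subset\mathcal I^0_{k+1}$ required in the theorem there. The LCP in [7] has the positive matrix $M_\alpha=M_{\mathcal L}+\alpha ee^\top$ and the vector $-e$. A solution $(\theta,w)$ of (5) solves it after division by $\nu+\alpha=\theta^\top M_\alpha\theta>0$.
- Assumption 5 is part (a) of the RK assumption in [7, Section 4.1]. We have spelled out the uniformity, which is also needed there to restart from inexact data.

We do not use strong stability, part (b) of the RK assumption, or the regularity assumption of [7]. The remaining hypothesis of [7] is that (7) has some solution. It is replaced below by the existence of a solution with the active sets of $x$.

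### 4.2 FESD solutions in a fixed mode

The first lemma expands a single step. Put $\bar\theta_n=\sum_m b_m\theta_{n,m}$ and $\nu_n=(\mu(x_{n+1})-\mu(x_n))/h_n$.

**Lemma 6.** *For $x_n$ in a fixed bounded set and small $h_n$, every element of a FESD solution satisfies $\nu_n=O(1)$ and*

$$\frac{\lambda(x_{n+1})-\lambda(x_n)}{h_n}=M_{\mathcal J}(x_n)\bar\theta_n-\nu_ne+O(h_n).\tag{10}$$

*If the element is in mode $\mathcal I=\mathcal I_k$ and $x_n$ is near the arc $z_k$, then $x_{n+1}-x_n=h_nf^{\mathcal I}(x_n)+O(h_n^2)$.*

*Proof.* By (7a), (7b) and Lipschitz continuity, $\|v_{n,m}\|\le C+Ch_n\max_l\|v_{n,l}\|$. So the $v_{n,m}$ are bounded, $X_{n,m}=x_n+O(h_n)$, and

$$x_{n+1}-x_n=h_nF(x_n)\bar\theta_n+O(h_n^2).$$

This bounds $\nu_n$, and a Taylor expansion of $g$ gives (10). In mode $\mathcal I$, the components $i\in\mathcal I$ of the left side of (10) vanish, and $\bar\theta_n$ vanishes outside $\mathcal I$. Thus $(\bar\theta_{n,\mathcal I},\nu_n)$ solves (4) at $x_n$ up to $O(h_n)$. Assumption 1 gives $\bar\theta_{n,\mathcal I}=\theta^{\mathcal I}(x_n)+O(h_n)$. ∎

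The second lemma says that a mode can neither last too long nor meet a new index too early.

**Lemma 7.** *Consider consecutive elements in mode $\mathcal I_k$ that start at $\hat\tau_k$, with $d_k=O(h^p)$. For small $h$, each of their grid points $t_n>\hat\tau_k$ satisfies:*

*(i) $t_n<\tau_{k+1}+\varepsilon$, and hence $x_n=z_k(t_n)+O(h^p)$;*

*(ii) if $t_n\le\tau_{k+1}-\varepsilon$, then $\mathcal I(x_n)=\mathcal I_k$.*

*Proof.* (i) For $k=K$ this is clear. If it fails for $k<K$, one of the grid points lies in $[\tau_{k+1}+\varepsilon/2,\tau_{k+1}+\varepsilon]$. At that point, (6) and (9) give $0\le\psi_*(x_n)\le-\gamma\varepsilon/2+O(h^p)$, which is impossible for small $h$.

(ii) Let $i\notin\mathcal I_k$. We must show $\psi_i(x_n)>0$. Since $\psi_i(x_n)=\varphi_i(t_n)+O(h^p)$, this holds on any fixed compact interval where $\varphi_i>0$. What remains is a fixed small neighborhood of $\tau_k$ in the case $\varphi_i(\tau_k)=0$. By Lemma 3(i), we can choose it so that $\dot\varphi_i$ has a positive lower bound on it. There, Lemma 6 gives

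$$\psi_i(x_{n+1})-\psi_i(x_n)=h_n\big(\dot\varphi_i(t_n)+O(h)\big)>0.$$

So $\psi_i$ increases strictly from its nonnegative value at $\hat\tau_k$. ∎

### 4.3 Convergence and order of FESD

**Theorem 8.** *Let $x$ be a piecewise active solution, and let Assumptions 1, 2 and 5 hold. There are $C,\bar h>0$ such that every solution of (7) that has the active sets of $x$ and $h\le\bar h$ satisfies*

$$|\hat\tau_k-\tau_k|\le Ch^p\quad\text{for all }k,\qquad \|\hat x_h(t_n)-x(t_n)\|\le Ch^p\quad\text{for all }n.\tag{11}$$

*If such solutions exist for arbitrarily small $h$, they converge uniformly to $x$. In particular, $x$ is then a limit point of the FESD approximations.*

*Proof.* We show $d_k=O(h^p)$ by induction, starting from $d_0=0$. Suppose that it holds for some $k<K$, and write $\hat\tau=\hat\tau_{k+1}$. The active set at $\hat x_h(\hat\tau)$ is $\mathcal I^0_{k+1}\ne\mathcal I_k$. Hence $\psi_*(\hat x_h(\hat\tau))=0$, and Lemma 7 gives $|\hat\tau-\tau_{k+1}|<\varepsilon$. By (6) and (9),

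$$\gamma|\hat\tau-\tau_{k+1}|\le|\varphi_*(\hat\tau)|=\big|\psi_*(z_k(\hat\tau))-\psi_*(\hat x_h(\hat\tau))\big|=O(h^p).\tag{12}$$

Therefore $\hat x_h(\hat\tau)=z_k(\hat\tau)+O(h^p)=x(\tau_{k+1})+O(h^p)$, and so $d_{k+1}=O(h^p)$. This proves the first estimate.

A grid point $t_n\in[\hat\tau_k,\hat\tau_{k+1}]$ now lies within $O(h^p)$ of $[\tau_k,\tau_{k+1}]$, where the Lipschitz functions $z_k$ and $x$ agree. Thus

$$x_n=z_k(t_n)+O(h^p)=x(t_n)+O(h^p).$$

Between grid points, $\hat x_h$ and $x$ vary by $O(h)$, which gives uniform convergence. ∎

The proof does not use step equilibration. It therefore also covers approximations obtained by solving FESD problems on consecutive time intervals.

### 4.4 Illustrating the role of the active sets

In [7], the equality $\mathcal I(\hat x_h(\hat\tau_k))=\mathcal I_k^0$ is inferred from the continuity of $g$. Continuity gives only the inclusion "$\subseteq$": an approximation can miss a corner that the exact solution hits. The following example shows that this affects the statement as well as the proof.

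**Example 1.** Let $T=2$, use the implicit Euler method, and define on $\mathbb R^2$

$$g(y)=(3y_1,\;2y_1-y_2,\;2y_1+y_2),\qquad f_1=(1,y_1),\quad f_2=(1,1),\quad f_3=(1,-1).$$

One solution of (2) is

$$x(t)=\big(t-1,\tfrac12(t-1)^2\big)\ \text{ for } t\le1,\qquad x(t)=(t-1,0)\ \text{ for } t\ge1.$$

It enters a sliding mode at the origin, with $\mathcal I_0=\{1\}$, $\mathcal I_1^0=\{1,2,3\}$ and $\mathcal I_1=\{2,3\}$. Other solutions branch off from it, which the hypotheses of [7] permit.

*All hypotheses of [7] hold.* We have

$$M_{\mathcal J}(y)=\begin{bmatrix}3&3&3\\2-y_1&1&3\\2+y_1&3&1\end{bmatrix}.$$

For $\mathcal I=\{1\}$ and $\mathcal I=\{2,3\}$, the matrix $M_{\mathcal I}$ is invertible and $e^\top M_{\mathcal I}^{-1}e\neq0$.

If $e^\top\theta=1$, then $M_{\mathcal J}\theta=(3,2-\beta,2+\beta)$ with $\beta=y_1\theta_1+\theta_2-\theta_3$. The first entry is never the smallest, so every solution of $\mathrm{LCP}(\mathcal J,y)$ has $\theta_1=0$. The solutions are $\theta=(0,1,0)$, $(0,0,1)$ and $(0,\frac12,\frac12)$, with $w=(2,0,2)$, $(2,2,0)$ and $(1,0,0)$, respectively. Each is strictly complementary, and the principal submatrix of $M_\alpha$ on its support is invertible. After a small change of the data, a nearby solution thus has the same support and is determined by a nonsingular linear system. This is strong stability. The same holds for the index sets $\{1\}$ and $\{2,3\}$.

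In both modes of $x$, the implicit Euler steps are unique and have order one. The regularity assumption of [7] holds because $e^\top\theta_{n,1}=1$ and the first component of $v_{n,1}$ is $1$.

Finally, (7) has solutions with arbitrarily small $h$. Equal steps of length $s$ in mode $\{1\}$ give

$$x_n=\big(t_n-1,\tfrac12(t_n-1)^2+\tfrac12t_ns\big),\qquad (g_2-g_1)(x_n)=\tfrac12(1-t_n^2-t_ns).$$

For any $N_0,N_1\ge1$, take $N_0$ such steps up to the time $(1+1/N_0)^{-1/2}$, where $g_2-g_1$ first vanishes. Then take $N_1$ equal steps in mode $\{2\}$ up to $T$.

*No FESD solution is close to $x$.* Every solution of (7) has the form $x_n=(t_n-1,\xi_n)$ with $\xi_0=\frac12$. Let $r(t)=t-1$ for $t\le1$ and $r(t)=1$ for $t>1$. Suppose that $\xi_n>0$. Then $3\notin\mathcal I(x_n)$, so by (7c) element $n$ does not use $f_3$. If $t_{n+1}>1$, then $1\notin\mathcal I(x_{n+1})$, so it does not use $f_1$ either. Since $r$ is nondecreasing,

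$$\xi_{n+1}-\xi_n\ge h_nr(t_{n+1})\ge\int_{t_n}^{t_{n+1}}r(t)\,\mathrm dt.$$

The second inequality is strict on the first element. By induction, $\xi_n>\frac12+\int_0^{t_n}r\ge0$ for all $n\ge1$. At $t_n=2$ this gives $\|\hat x_h(2)-x(2)\|>1$. Hence $x$ is not a limit point of FESD approximations.

### 4.5 Solutions with the correct active sets

The following condition excludes such corners. It also excludes switches that a small error could create through a vanishing multiplier or at the final time.

**Definition 9.** The solution $x$ is *nondegenerate* if:

(a) $\theta^{\mathcal I_k}(x(t))>0$ on $[\tau_k,\tau_{k+1}]$ for all $k$;

(b) $\mathcal I(x(T))=\mathcal I_K$;

(c) for $k<K$ and each $y\in\Sigma_{\mathcal I_k}$ near $x(\tau_{k+1})$, the numbers $\psi_i(y)$, $i\in\mathcal I_{k+1}^0\setminus\mathcal I_k$, are all positive, all zero or all negative.

Condition (c) holds whenever only one new index becomes active. It is the condition that fails in Example 1.

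For a nondegenerate $x$, we decrease $\varepsilon$ so that $\theta^{\mathcal I_k}>0$ along all of $z_k$, and so that every $y\in\Sigma_{\mathcal I_k}$ near $z_k([\tau_{k+1}-\varepsilon,\tau_{k+1}+\varepsilon])$ satisfies

$$\mathcal I(y)=\begin{cases}\mathcal I_k&\text{if } k=K \text{ or } \psi_*(y)>0,\\ \mathcal I_{k+1}^0&\text{if } k<K \text{ and } \psi_*(y)=0.\end{cases}\tag{13}$$

**Theorem 10.** *Let Assumptions 1, 2 and 5 hold, and let $x$ be nondegenerate. Suppose that:*

*(a) for each stage $m$, either $0<c_m<1$, or the $m$-th row of $A$ is $0$ or $b^\top$;*

*(b) if some $|\mathcal I_k|>1$, then $A$ is invertible and its last row is $b^\top$.*

*Then, for all sufficiently large $N_0,\dots,N_K$, problem (7) with $N_{\mathrm{FE}}=\sum_kN_k$ has a solution with the active sets of $x$ and $h\le H:=T/\min_kN_k$. These solutions satisfy (11) and converge uniformly to $x$.*

All Radau-IIA methods satisfy (a) and (b). If $x$ has no sliding mode, so do the Gauss-Legendre and Lobatto-IIIA methods.

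*Proof.* We construct $N_k$ equal steps in each mode $\mathcal I=\mathcal I_k$ and then check (7c) and (7d).

*One step.* Consider a step of length $s$ from a point $y\in\Sigma_{\mathcal I}$ near the arc $z_k$, with stages $X_m=y+s\sum_la_{ml}v_l$. Following the standard device for index-two DAE [2, Section VII.4], we divide the constraint $X_m\in\Sigma_{\mathcal I}$ by $s$ and write it as

$$\Big(\int_0^1\nabla g_{\mathcal I}\big(y+\rho(X_m-y)\big)^\top\mathrm d\rho\Big)\sum_la_{ml}v_l=\kappa_me.$$

Together with $v_m=F_{\mathcal I}(X_m)\theta_m$ and $e^\top\theta_m=1$, this is a smooth square system for the $v_m$, $\theta_m$ and $\kappa_m$. At $s=0$ it is linear and nonsingular. Indeed, for $|\mathcal I|=1$ it gives $\theta_m=1$, and otherwise multiplication by $A^{-1}$ reduces it to copies of (4). By the implicit function theorem and compactness of the arc, it has for small $s$ a solution that is smooth in $(y,s)$, with

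$$\theta_m=\theta^{\mathcal I}(y)+O(s)>0,\qquad v_m=f^{\mathcal I}(y)+O(s).\tag{14}$$

The step ends in $\Sigma_{\mathcal I}$, because either it ends at its last stage or $\Sigma_{\mathcal I}=\mathbb R^{n_x}$.

*Switching times.* Suppose that we have reached $\hat\tau_k$ with active set $\mathcal I_k^0$ and $d_k=O(H^p)$, as is the case for $k=0$. If $k<K$, take $N_k$ equal steps from $\hat\tau_k$ to a time $t$ with $|t-\tau_{k+1}|\le\varepsilon$. By (9), applied step by step, the iterates stay in the neighborhood where steps are defined. The end point $y(t)$ is continuous in $t$, and

$$\psi_*(y(t))=\varphi_*(t)+O(H^p).$$

By (6) this function changes sign, and we let $\hat\tau_{k+1}$ be one of its zeros. The active set there is $\mathcal I^0_{k+1}$ by (13), and $d_{k+1}=O(H^p)$ follows as in (12). If $k=K$, take $N_K$ equal steps to $T$.

*Cross complementarity.* We need $\psi_i(Y)\ge0$ for all $i\notin\mathcal I_k$ and $Y\in P_n$. By (9) and (14), $\psi_i(Y)=\varphi_i(t_n)+O(H)$ and

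$$\psi_i(X_{n,m})-\psi_i(x_n)=h_n\big(c_m\dot\varphi_i(t_n)+O(H)\big),$$

$$\psi_i(x_{n+1})-\psi_i(x_n)=h_n\big(\dot\varphi_i(t_n)+O(H)\big).$$

Where $\dot\varphi_i$ is bounded away from zero, the grid values of $\psi_i$ are therefore monotone. By hypothesis (a), each stage value then lies between the values at the ends of its element.

For $t_n<\tau_{k+1}-\varepsilon$ we argue as in Lemma 7(ii): either $\varphi_i(t_n)$ is bounded away from zero, or $\psi_i$ increases from a nonnegative initial value. For $t_n\ge\tau_{k+1}-\varepsilon$ we use (13). It applies directly if $k=K$. If $k<K$, then $\psi_*$ decreases to its final value zero, so $\psi_*(Y)\ge0$. Hence all elements are in mode $\mathcal I_k$, and (7c) holds.

*Step equilibration.* The steps within a mode are equal. At a switch we have $\mathcal I_k\ne\mathcal I_{k+1}$. Otherwise $z_k$ and $z_{k+1}$ would have the same velocity at $\tau_{k+1}$, and Lemma 3 would give the derivative of $\psi_*$ both signs. An index in exactly one of the two sets has $\sigma^\lambda_i=0$ on one side of $\hat\tau_{k+1}$ and $\sigma_i^\theta=0$ on the other. Its factor in (8) vanishes, so (7d) holds.

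The last assertion follows from Theorem 8. ∎

If $x$ cannot branch, hypotheses (a) and (b) can be exchanged for nonnegative weights. The existence assumption of [7] then suffices in its original form.

**Theorem 11.** *Let Assumptions 1, 2 and 5 hold, let $x$ be nondegenerate, and let $b\ge0$. Suppose that $\mathrm{LCP}(\mathcal I_k^0,x(\tau_k))$ and $\mathrm{LCP}(\mathcal I_k,x(t))$ have unique solutions for $k=0,\dots,K$ and $t\in[\tau_k,\tau_{k+1}]$. Then every solution of (7) with sufficiently small $h$ has the active sets of $x$, and hence satisfies (11).*

*Proof.* Let $(\mathcal L,y)$ be one of the pairs in the statement. Consider a sequence of elements with $\mathcal I(x_n)=\mathcal L$, $x_n\to y$ and $h_n\to0$, and put $w_n=\lambda_{\mathcal L}(x_{n+1})/h_n\ge0$. By (7b), (7c) and $b\ge0$, the vector $\bar\theta_n$ lies in the unit simplex, vanishes outside $\mathcal L$, and satisfies $\bar\theta_{n,\mathcal L}\perp w_n$.

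By Lemma 6, $(\bar\theta_{n,\mathcal L},w_n,\nu_n)$ is bounded and each of its accumulation points solves $\mathrm{LCP}(\mathcal L,y)$. So it converges to the unique solution, which is given by $\theta^{\mathcal I_k}(y)$. By Definition 9(a) and Lemma 3(i), eventually $\bar\theta_{n,i}>0$ on $\mathcal I_k$ and $w_{n,i}>0$ on $\mathcal L\setminus\mathcal I_k$. Then (7c) puts the element in mode $\mathcal I_k$.

By compactness, a sufficiently short element is thus in mode $\mathcal I_k$ if it starts near $x(\tau_k)$ with active set $\mathcal I_k^0$, or in a fixed neighborhood of $x([\tau_k,\tau_{k+1}])$ with active set $\mathcal I_k$. Decrease $\varepsilon$ so that the arc $z_k$ lies in the interior of this neighborhood.

Now suppose that a FESD solution has reached $\hat\tau_k$ with active set $\mathcal I_k^0$ and $d_k=O(h^p)$, as it has for $k=0$. By the above and Lemma 7(i), it stays in mode $\mathcal I_k$ up to the next grid point whose active set differs from $\mathcal I_k$. For $k=K$ there is no such point, by Lemma 7(ii) and (13). For $k<K$, Lemma 7 shows that this point $\hat\tau_{k+1}$ exists and lies within $\varepsilon$ of $\tau_{k+1}$. Its active set is $\mathcal I_{k+1}^0$ by (13), and (12) gives $d_{k+1}=O(h^p)$. Induction on $k$ completes the proof. ∎

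## 5 Summary

Under Assumptions 1, 2 and 5, FESD solutions with the active sets of the exact solution have the order of the underlying RK method. The proof needs only one transversal switching function per switch and a first-order expansion of one step. The agreement of the active sets does not follow from the hypotheses of [7]. For nondegenerate solutions, it can be achieved with Radau-IIA methods, and it is automatic for small steps if the LCPs are uniquely solvable and the weights are nonnegative.

We have not treated approximations that split a simultaneous switch into several nearby ones. As in [7], exits from a sliding mode that activate no new index are also excluded.

## References

1. B. T. Baumrucker and L. T. Biegler. MPEC strategies for optimization of a class of hybrid dynamic systems. *Journal of Process Control*, 19(8):1248–1256, 2009.
2. E. Hairer and G. Wanner. *Solving Ordinary Differential Equations II: Stiff and Differential-Algebraic Problems*. Springer, 2nd edition, 1996.
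3. L. Lopez and S. Maset. Time-transformations for the event location in discontinuous ODEs. *Mathematics of Computation*, 87:2321–2341, 2018.
4. L. Lopez and S. Maset. Numerical event location techniques in discontinuous differential algebraic equations. *Applied Numerical Mathematics*, 2022.
5. R. Mannshardt. One-step methods of any order for ordinary differential equations with discontinuous right-hand sides. *Numerische Mathematik*, 31:131–152, 1978.
6. A. Nurkanović, A. Pozharskiy, J. Frey, and M. Diehl. Finite Elements with Switch Detection for numerical optimal control of nonsmooth dynamical systems with set-valued Heaviside step functions. arXiv:2307.03482, 2023.
7. A. Nurkanović, M. Sperl, S. Albrecht, and M. Diehl. Finite Elements with Switch Detection for direct optimal control of nonsmooth systems. *Numerische Mathematik*, 156:1115–1162, 2024. Section and assumption numbers refer to arXiv:2205.05337.
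8. D. E. Stewart. A high accuracy method for solving ODEs with discontinuous right-hand side. *Numerische Mathematik*, 58:299–328, 1990.
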